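# Linear Stochastic Control Problems with Fixed Terminal States and Almost Sure Integral Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear stochastic systems with constant coefficients and a one-dimensional Brownian motion, the control entering both the drift and the diffusion. The terminal state is the origin, and integral quadratic constraints, including an energy budget, must hold on almost every path. Assuming that the pair of diffusion matrices has no nonzero uncontrollable eigenvalue on the imaginary axis, we give a necessary and sufficient condition for every initial state to be steerable under some finite budget. The condition is independent of the horizon, is decidable for algebraic data, and also characterizes null controllability with uniformly bounded controls. It is strictly stronger than the rank condition for square-integrable controls, and it contains an inequality with the sharp constant $1/2$. Without the spectral assumption, no semialgebraic criterion exists. Whenever the associated linear quadratic problem is feasible, its optimal control is a strong limit of Riccati feedback controls.

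**Key words.** linear quadratic optimal control, almost sure constraint, null controllability, bounded control, Riccati equation

**AMS subject classifications.** 93B05, 93E20, 49N10, 14P10

## 1. Introduction

Linear quadratic (LQ, for short) problems with a prescribed terminal state and integral quadratic constraints describe transfers that must be completed on time and within a budget. Sun [14] solved the deterministic problem by means of duality and a Riccati equation with infinite terminal value. That paper is motivated by flights with limited fuel, and it names controllable stochastic systems as the next case to study. In a random environment, a fuel limit has to hold along each path and not merely on average. We treat constraints of this kind.

Let $W$ be a one-dimensional Brownian motion with augmented natural filtration $\{\mathcal F_s\}$. Consider
$$dX=(AX+Bu)\,ds+(CX+Du)\,dW,\qquad X(0)=x,\tag{1.1}$$
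where $A,C\in\mathbb R^{n\times n}$ and $B,D\in\mathbb R^{n\times m}$ are constant. A *control* is a progressively measurable process with $\mathbb E\int_0^T|u|^2ds<\infty$. Define the random variables
$$J_i(u)=\int_0^T\big[\langle Q_iX,X\rangle+\langle R_iu,u\rangle\big]ds,\qquad i=0,\dots,k.$$
Given budgets $c_1,\dots,c_k>0$, we pose the following problem.

**Problem (CLQ).** Minimize $\mathbb EJ_0(u)$ subject to
$$X(T)=0,\qquad J_i(u)\le c_i\quad(i=1,\dots,k)\qquad\text{almost surely.}\tag{1.2}$$

The main difficulty is to decide whether any control satisfies (1.2). In the deterministic case, Kalman's rank condition settles this for large budgets.

Stochastic LQ problems with constraints in expectation were studied by Lim and Zhou [9]. For fixed terminal states, see Bi, Sun, and Xiong [3] and Ackermann et al. [1]. Peng [11] characterized exact controllability. Buckdahn, Quincampoix, and Tessitore [5] and Goreac [7] characterized approximate controllability, and Sîrbu and Tessitore [12] related null controllability to a singular Riccati equation. Recently, Lü and Wang [10] completed the classification of constant-coefficient systems with square-integrable controls by rank conditions. The $L^p$ theory of Wang, Yang, Yong, and Yu [16] concerns $p<\infty$. The bounded controls of Barbu and Tubaro [2] reach the target with probability close to one. To our knowledge, no criterion was available for (1.1) under an almost sure bound on the energy or on the control.

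We give such a criterion under one spectral assumption on $(C,D)$. Its form differs from that of the mean-square theory. For example, consider the scalar equations
$$dX_1=u_1\,ds+u_2\,dW,\qquad dX_2=Nu_2\,ds+X_1\,dW.$$
This system is null controllable with square-integrable controls if and only if $N\ne0$. It is null controllable with a pathwise budget if and only if $N>1/2$.

Almost sure constraints survive equivalent changes of measure, so they must hold even when $W$ moves arbitrarily fast. We prove necessity by a maximum principle built on this fact. For sufficiency, we prove an $L^1$ observability inequality by showing that the occupation measures of almost unobservable adjoint processes concentrate on smaller and smaller semialgebraic cones.

Several ingredients come from earlier work. Decreasing sequences of subspaces appear in [7, 10]. Semialgebraic bounds are combined with shrinking time intervals in [10], and the time iteration goes back to Lebeau and Robbiano [8]. Tangency of the noise to a constraint set is familiar from stochastic target problems [13]. Our saturation operation is related to almost invariant subspaces [17] and to the multiplier argument of de Leeuw and Mirkil [6].

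Section 2 fixes notation and assumptions, and Section 3 states the results. Section 4 proves necessity. Section 5 reduces sufficiency to the construction of certain test functions, which is carried out in Section 6. Section 7 contains examples.

## 2. Preliminaries

We write $\mathbb S$ for the unit sphere of $\mathbb R^n$ and $\Pi_U$ for the orthogonal projection onto a subspace $U$. A *cone* is a set invariant under multiplication by positive numbers, and *smooth* means $C^\infty$. The constant $K$ may change from line to line. We use two assumptions, the second only for Problem (CLQ).

**(H1)** $\operatorname{rank}(\mathrm i\omega I-C,\ D)=n$ for every real $\omega\ne0$.

**(H2)** The matrices $Q_i,R_i$ are constant, symmetric, and positive semidefinite, with $R_0\ge\delta_0I$ for some $\delta_0>0$ and $R_1>0$.

Let $\mathcal R=\operatorname{ran}(D,CD,\dots,C^{n-1}D)$. Assumption (H1) says that the map induced by $C$ on $\mathbb R^n/\mathcal R$ has no nonzero imaginary eigenvalue. It holds if $(C,D)$ is controllable, and also if $C$ itself has no such eigenvalue.

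A control has *bounded energy* if $\int_0^T|u|^2ds$ is essentially bounded. If $X(T)=0$, taking conditional expectations in (1.1) gives
$$|X(t)|\le K\,\mathbb E\Big[\int_t^T|u|\,ds\,\Big|\,\mathcal F_t\Big].\tag{2.1}$$
Thus a null control with bounded energy has a bounded state.

**Definition 2.1.** An *orbit* is a bounded Lipschitz function $f:\mathbb R\to\mathbb R^n$, together with a bounded function $g$, such that $f'=Cf+Dg$ a.e. When $f$ and $g$ are smooth, we put
$$Lf=Af+Bg-\tfrac12f'',\qquad \|f\|_*=\sum_{j=0}^3\big(\sup|f^{(j)}|+\sup|g^{(j)}|\big).$$

**Definition 2.2.** The set of *modes* is
$$\mathcal M=\{x\in\mathbb C^n:(\mathrm i\omega I-C)x\in D\mathbb C^m\text{ for some }\omega\in\mathbb R\}.$$
The *saturation* of a subspace $U\subseteq\mathbb R^n$ is
$$U^\sharp=\{v\in\mathbb R^n:\text{for some }K,\ |v^\top x|\le K|\Pi_Ux|\text{ for all }x\in\mathcal M\}.$$

The subspace $U^\sharp$ contains $U$, increases with $U$, and satisfies $U^{\sharp\sharp}=U^\sharp$.

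**Lemma 2.3.** *Let (H1) hold and let $v\in U^\sharp$. There is $K$ such that $\sup|\langle v,f\rangle|\le K\sup|\Pi_Uf|$ for every orbit $f$.*

*Proof.* Modulo $\mathcal R$, the function $f$ is a bounded solution of a homogeneous linear equation. By (H1) it is constant modulo $\mathcal R$. Let $(\bar x,\bar g)$ be a limit point of the averages of $(f,g)$ over $[-\ell,\ell]$ as $\ell\to\infty$. Then $C\bar x+D\bar g=0$, so $\bar x$ is a mode and $|\langle v,\bar x\rangle|\le K\sup|\Pi_Uf|$. Subtracting $\bar x$, we may assume that $f$ takes values in $\mathcal R$.

Choose $\Theta$ such that $C+D\Theta$ is Hurwitz on $\mathcal R$. Then $f$ is the convolution of $g-\Theta f$ with the kernel $e^{w(C+D\Theta)}D\mathbf 1_{w>0}$. The Fourier transform $F(\omega)$ of this kernel is rational, and its range lies in $\mathcal M$. With $\dagger$ denoting the pseudoinverse, put $H=v^\top F(\Pi_UF)^\dagger$. Then
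$$H\,\Pi_UF=v^\top F,\qquad |H|\le K.$$
Off a finite set, $H$ is a rational function of $\omega$. Being bounded, it is the Fourier transform of a finite measure, by partial fractions. Hence $\langle v,f\rangle$ is the convolution of this measure with $\Pi_Uf$. ∎

We use the following facts from real algebraic geometry [4].

**(S1)** Sets defined by first-order formulas over the ordered field $\mathbb R$ are semialgebraic, and quantifier elimination is effective. A semialgebraic family of nonempty sets has a semialgebraic selection.

**(S2)** After a subset of lower dimension is removed, a semialgebraic set is a smooth manifold, open in the original set, on which finitely many given semialgebraic maps are smooth. Taking the closure preserves dimension.

**(S3)** A real semialgebraic function of $\rho>0$ is bounded by some power $\rho^{-p}$ for small $\rho$.

## 3. Main results

For a subspace $V\subseteq\mathbb R^n$, consider the relations
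$$A^\top y+C^\top z\in V,\qquad B^\top y+D^\top z=0.\tag{3.1}$$

**Definition 3.1.** (a) A *$V$-arc* is a smooth map $y$ from an open interval into $V$, possibly constant, for which there are smooth real functions $a,b$ such that:

- $a\le\frac12$;
- either $a\equiv0$ or $D^\top y\equiv0$;
- (3.1) holds at every point with
$$z=(1-2a)y'+by-aC^\top y.\tag{3.2}$$

(b) A *$V$-rest vector* is a vector $y\in V$ with $C^\top y=0$ and $D^\top y=0$ that satisfies (3.1) for some $z\in\mathbb R^n$.

(c) $\Phi(V)$ is the saturation of the span of all $V$-rest vectors and all points of $V$-arcs.

The map $\Phi$ is monotone. Hence the subspaces
$$V_0=\mathbb R^n,\qquad V_{l+1}=\Phi(V_l)$$
decrease and are stationary from $l=n$ on. We write $V^*=V_n$.

**Theorem 3.2.** *Let (H1) hold. The following are equivalent.*

(i) *For some $T>0$, every initial state can be steered to $X(T)=0$ by a control with bounded energy.*

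(ii) *There are $K,p>0$ such that, for every $T\in(0,1]$ and every $x$, some control gives $X(T)=0$ and*
$$|u(s)|+|X(s)|\le KT^{-p}|x|\qquad\text{a.e., a.s.}$$

(iii) $V^*=\{0\}$.

*Moreover, every initial state that can be steered to the origin with bounded energy, on any horizon, is orthogonal to $V^*$.*

One may wait at the origin, so (ii) gives (i) for every $T>0$. The theorem also applies to other targets. If a random target is reached with bounded energy from one initial state, then by linearity it is so reached from all initial states if and only if $V^*=\{0\}$.

The constant $1/2$ has a simple meaning. If $\langle y(W),X\rangle$ has the form $F(s,W)$ along an arc, then
$$F_s+(\tfrac12-a)F_{ww}+bF_w=O(|\Pi_VX|).$$
This backward equation obeys a maximum principle exactly when $a\le\frac12$.

Although Definition 3.1 involves curves, it leads to a finite test.

**Proposition 3.3.** *The set of $(A,B,C,D)$ with $V^*=\{0\}$ is semialgebraic. Membership is decidable when the entries are real algebraic numbers.*

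For comparison, let $\mathcal V_*$ be the limit, starting from $\mathbb R^n$, of the iteration
$$V\mapsto\{y\in V:\text{(3.1) holds for some }z\in V\}.$$
By [10, Theorem 3], null controllability with square-integrable controls is equivalent to $\mathcal V_*=\{0\}$. Exact controllability is equivalent to this condition together with $\operatorname{rank}D=n$.

**Corollary 3.4.** *One always has $\mathcal V_*\subseteq V^*$, with equality if $\operatorname{rank}D=n$. In particular, every exactly controllable system (1.1) has property* (ii).

*Proof.* On $\mathcal V_*$ we can solve (3.1) by $z=Sy$, with $S$ a linear map of $\mathcal V_*$ into itself. The curves $e^{wS}y$ are $\mathcal V_*$-arcs with $a=b=0$. Monotonicity gives the inclusion.

If $\operatorname{rank}D=n$, then (H1) holds, $U^\sharp=U$, and there is no nonzero rest vector. Every nonzero arc has $a\equiv0$, so $z\in V$. This gives the reverse inclusion. ∎

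We return to Problem (CLQ). For $\nu>0$ and bounded, nonnegative, $\mathcal F_T$-measurable $\lambda=(\lambda_1,\dots,\lambda_k)$, set
$$Q=Q_0+\sum_i\mathbb E[\lambda_i|\mathcal F_s]Q_i,\qquad R=R_0+\sum_i\mathbb E[\lambda_i|\mathcal F_s]R_i.$$
By Tang [15], the Riccati equation
$$\begin{cases}dP=-\big[PA+A^\top P+C^\top PC+\Xi C+C^\top\Xi+Q-S^\top(R+D^\top PD)^{-1}S\big]ds+\Xi\,dW,\\ S=B^\top P+D^\top PC+D^\top\Xi,\qquad P(T)=\nu I\end{cases}$$
has a unique solution with $P$ bounded and nonnegative. The unconstrained problem with weights $(Q,R,\nu I)$ has value $\langle P(0)x,x\rangle$ and optimal control
$$u_{\lambda,\nu}=-(R+D^\top PD)^{-1}SX.$$
Put $\varphi(\lambda,\nu)=\langle P(0)x,x\rangle-\sum_ic_i\mathbb E\lambda_i$.

**Theorem 3.5.** *Let (H1)–(H2) hold.*

(a) *If $x\not\perp V^*$, Problem (CLQ) is infeasible for all horizons and budgets. If $V^*=\{0\}$, there are $K,p$ such that it is feasible whenever $\min_ic_i\ge K\min(T,1)^{-p}|x|^2$.*

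(b) *If it is feasible, it has a unique optimal control $u^*$. Its value is $\mathcal J^*=\sup_{\lambda,\nu}\varphi(\lambda,\nu)$, and*
$$\delta_0\,\mathbb E\int_0^T|u_{\lambda,\nu}-u^*|^2ds\le\mathcal J^*-\varphi(\lambda,\nu).$$

Part (b) is standard convex duality in the manner of [14]. The substance of the theorem is part (a).

## 4. Obstructions to bounded energy

In this section (H1) holds, $u$ has bounded energy, and $X(T)=0$. By (2.1), $X$ is bounded. Put $\sigma=CX+Du$ and
$$\mathfrak m_U(t)=\operatorname*{ess\,sup}_\Omega\ \sup_{t\le s\le T}|\Pi_UX(s)|.$$

**Lemma 4.1.** *For every subspace $U$, we have $\mathfrak m_{U^\sharp}(t)\le K\mathfrak m_U(t)$, where $K$ depends only on $U,C,D$.*

*Proof.* Let $v\in U^\sharp$. For $x\in\operatorname{ran}D$, the modes $\mathrm i\omega(\mathrm i\omega I-C)^{-1}x$ tend to $x$ as $\omega\to\infty$. Hence $v$ is orthogonal to $\operatorname{ran}D\cap U^\perp$, that is, $v\in U+\ker D^\top$. We may therefore assume $D^\top v=0$.

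Fix $t<T$ and an event $E\in\mathcal F_t$ of positive probability. Let $\mathbb P_\theta$ be the Girsanov measure under which $W(s)-\theta(s-t)^+$ is a Brownian motion on $[0,T]$. Set
$$x_\theta(s)=\mathbb E_\theta[X(s)|E],\qquad u_\theta(s)=\mathbb E_\theta[u(s)|E].$$
The pathwise bounds remain valid under $\mathbb P_\theta$. So $x_\theta$ is bounded and $u_\theta$ is bounded in $L^2$, uniformly in $\theta$, and
$$\dot x_\theta=(A+\theta C)x_\theta+(B+\theta D)u_\theta.$$

For $\theta>0$ and $|w|\le\theta(T-t)$, define $f_\theta(w)=x_{\pm\theta}(t+|w|/\theta)$, where $\pm$ is the sign of $w$. With $\Pi=\Pi_{\ker D^\top}$, we have
$$(\Pi f_\theta)'=\Pi Cf_\theta+r_\theta,\qquad r_\theta\to0\ \text{ in }L^1_{\rm loc}\text{ as }\theta\to\infty.$$
Along a subsequence, $f_\theta\to f$ weakly-$*$ and $\Pi f_\theta\to\Pi f$ locally uniformly. The limit is bounded, $|\Pi_Uf|\le\mathfrak m_U(t)$, and the distribution $f'-Cf$ takes values in $\operatorname{ran}D$.

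Every mollification of $f$ is therefore an orbit. Lemma 2.3 gives
$$|\langle v,\mathbb E[X(t)|E]\rangle|=|\langle v,\Pi f(0)\rangle|\le K\mathfrak m_U(t).$$
Since $E$ and $t$ are arbitrary and $\mathfrak m_U$ is nonincreasing, the lemma follows. ∎

**Lemma 4.2.** *Let $y_0$ be a $V$-rest vector or a point of a $V$-arc. There is $K$, depending only on $y_0$, $V$, and the coefficients, such that if $t<T_1\le T$ and $\Pi_VX=0$ on $[T_1,T]$, then*
$$|\langle y_0,X(t)\rangle|\le K(T_1-t)\,\mathfrak m_V(t).$$

*Proof.* We use the following principle. Let $F$ be a bounded Itô process up to a stopping time $\tau\le T$, with drift $\beta_F$ and diffusion coefficient $\sigma_F$. Then, for $r\ge0$ and any constant $K'>0$,
$$\beta_F\ge-r-K'\sigma_F^2\quad\Longrightarrow\quad F(t)\le\operatorname{ess\,sup}F(\tau)+\operatorname{ess\,sup}\int_t^\tau r\,ds.\tag{4.1}$$
Indeed, when the last term is finite, $\exp\big(2K'(F+\int_t^\cdot r)\big)$ is a bounded local submartingale. The constant $K'$ does not appear in the conclusion. A term in $\beta_F$ bounded by a multiple of $|\sigma_F|$ is thus harmless, because $|\sigma_F|\le\varepsilon+\sigma_F^2/\varepsilon$.

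Write $\mathfrak m=\mathfrak m_V(t)$. Constants in $O(\mathfrak m)$ depend only on $y_0$, $V$, and the coefficients. It suffices to bound $\langle y_0,X(t)\rangle$ from above, since $X$ can be replaced by $-X$.

*Rest vectors.* Take $F=\langle y_0+\varepsilon z,X\rangle$ and $\tau=T_1$. By (3.1),
$$\sigma_F=\varepsilon\langle z,\sigma\rangle,\qquad \beta_F=O(\mathfrak m)-\sigma_F/\varepsilon+\varepsilon\langle z,AX+Bu\rangle.$$
Apply (4.1) and let $\varepsilon\to0$.

*Arcs.* Translate the parameter so that the arc is defined on $[-\ell,\ell]$ with $y(0)=y_0$. Put $\psi(w)=\ell^{-2}w^2\max|y|$ and $w_s=W(s)-W(t)$. Let $\tau$ be the minimum of $T_1$ and the first time that $|w_s|=\ell$. The process
$$\xi=\langle y(w_s),X\rangle-\mathfrak m\psi(w_s)$$
satisfies $\xi(t)=\langle y_0,X(t)\rangle$ and $\xi(\tau)\le0$. Since $y,y',y''\in V$, Itô's formula and (3.1)–(3.2) give
$$d\xi=\big[a\langle2y'+C^\top y,\sigma\rangle-b\eta+O(\mathfrak m)\big]ds+\eta\,dW,\qquad\eta=\langle y',X\rangle+\langle y,\sigma\rangle-\mathfrak m\psi'.$$
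If $a\equiv0$, (4.1) applies to $\xi$ directly.

Suppose now that $D^\top y\equiv0$. Then $\eta=\langle y'+C^\top y,X\rangle-\mathfrak m\psi'$ is a bounded Itô process, say $d\eta=\beta_\eta ds+\zeta\,dW$. As $D^\top y'=0$, we find $\zeta=\langle2y'+C^\top y,\sigma\rangle+O(\mathfrak m)$. Hence the drift of $\xi$ is
$$a\zeta-b\eta+O(\mathfrak m).$$
Choose $\Lambda\ge1$ such that $|\eta|\le\Lambda$, $|a|\le\Lambda$, and $\int_t^\tau(|\beta_\eta|+|b\zeta|)ds\le\Lambda$ almost surely.

For $\varepsilon\in(0,1)$, take a smooth even function $\kappa$ such that
$$\kappa=\varepsilon\ \text{ near }0,\qquad\kappa=\Lambda/\varepsilon\ \text{ for }|\eta|\ge\varepsilon^2,\qquad0\le\eta\kappa'(\eta)\le\varepsilon/2.$$
Such a function exists because $\int_0d\eta/\eta$ diverges. Define $\phi$ by $\phi(0)=0$ and $\phi'=\eta/\kappa$. On $[-\Lambda,\Lambda]$ we have $|\phi'|\le\varepsilon$ and
$$\phi''=(\kappa-\eta\kappa')/\kappa^2\ge\varepsilon/(2\Lambda).$$
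For $F=\xi+\phi(\eta)$,
$$\sigma_F=\eta(1+\zeta/\kappa),\qquad\beta_F=\Psi-b\sigma_F+\phi'(\beta_\eta+b\zeta)+O(\mathfrak m),\qquad\Psi=a\zeta+\tfrac12\phi''\zeta^2.$$

Regard $\Psi$ and $\sigma_F$ as functions of $(a,\eta,\zeta)\in[-\Lambda,\frac12]\times[-\Lambda,\Lambda]\times\mathbb R$. The function $\sigma_F$ vanishes in two cases:

- If $\eta=0$, then $\Psi\ge-\Lambda^2\varepsilon/2$.
- If $\zeta=-\kappa$, then $\Psi=(\frac12-a)\kappa-\frac12\eta\kappa'\ge-\varepsilon/4$.

Also, $\Psi\to\infty$ uniformly as $|\zeta|\to\infty$. By compactness, $\Psi\ge-\Lambda^2\varepsilon-K_\varepsilon\sigma_F^2$ for some $K_\varepsilon$. Now (4.1) yields $\xi(t)\le K(T_1-t)\mathfrak m+O(\varepsilon)$, and we let $\varepsilon\to0$. ∎

**Proposition 4.3.** $\Pi_{V^*}X=0$ *on* $[0,T]$.

*Proof.* Put $V=V^*$. Since $V=\Phi(V)$, we have $V=U^\sharp$, where $U$ is spanned by finitely many vectors covered by Lemma 4.2. If $\mathfrak m_V(T_1)=0$, the two lemmas give
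$$\mathfrak m_V(t)\le K(T_1-t)\mathfrak m_V(t).$$
So $\mathfrak m_V(t)=0$ whenever $T_1-t<1/K$. Start from $T_1=T$ and repeat. ∎

## 5. Approach by the adjoint equation

From now until the end of the proof of Theorem 3.2, assume (H1) and $V^*=\{0\}$.

We first normalize the system. Since $\{0\}^\sharp\subseteq V^*$, the modes span $\mathbb C^n$. By (H1), $C$ maps every mode into the complexification of $\mathcal R$. Thus
$$\operatorname{ran}C\subseteq\mathcal R=C\mathcal R+\operatorname{ran}D,$$
and $\mathcal R$ has a complement that $C$ maps into $\operatorname{ran}D$. Choose $\Theta$ so that $C+D\Theta$ vanishes on this complement and has distinct imaginary eigenvalues on $\mathcal R$. Then $C+D\Theta$ is similar to a skew-symmetric matrix.

Assumption (H1), property (ii), and condition (iii) are invariant under feedback and linear changes of coordinates. So we may assume
$$C^\top=-C,\qquad\mathcal O:=\mathcal R^\perp=\ker C^\top\cap\ker D^\top.\tag{5.1}$$

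An *adjoint process* is a solution of
$$dY=-(A^\top Y+C^\top Z)\,ds+Z\,dW,$$
where $Y(0)$ is deterministic, and $Z$ is progressively measurable, square-integrable, and zero after some deterministic time. Its *observation* is $o=B^\top Y+D^\top Z$.

**Proposition 5.1.** *There are $p,\beta_0$ such that, for all $\beta\ge\beta_0$ and all adjoint processes,*
$$|Y(0)|\le\beta^p\,\mathbb E\int_0^\infty e^{-\beta s}|o|\,ds.\tag{5.2}$$

The proof is completed in Section 6. For $\beta>|A|+1$, define a finite measure $\mu$ on $\mathbb S$ and a number $\varpi$ by
$$\int\phi\,d\mu=\mathbb E\int_0^\infty e^{-\beta s}|Y|\,\phi(Y/|Y|)\,ds,\qquad\varpi=\mathbb E\int_0^\infty e^{-\beta s}|o|\,ds.$$

**Lemma 5.2.** *Let $\mathscr F$ be a family of smooth orbits with $\|f\|_*\le N$, and let*
$$h(y)=\sup_{f\in\mathscr F,\ w\in\mathbb R}\langle y,f(w)\rangle.$$
*Let $\delta>0$ and let $G$ be a bounded Borel function on $\mathbb S$ such that, for $y\in\mathbb S$, $f\in\mathscr F$, and $w\in\mathbb R$,*
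$$\langle y,f(w)\rangle>h(y)-\delta\quad\Longrightarrow\quad-\langle y,Lf(w)\rangle\ge G(y).$$
*Then*
$$h(Y(0))+\int G\,d\mu\le\beta\int h\,d\mu+N\varpi.$$

*Proof.* Extend $G$ by positive homogeneity of degree one. Fix $t$ and $\epsilon>0$ with $\epsilon^2<\delta$. Choose a countably valued, $\mathcal F_t$-measurable pair $(f,w)$ with
$$\langle Y(t),f(w)\rangle\ge h(Y(t))-\epsilon^2|Y(t)|.$$
The process $\langle Y(s),f(w+W(s)-W(t))\rangle$ is at most $h(Y(s))$. By Itô's formula, its drift is $-\langle Y,Lf\rangle+\langle o,g\rangle$. Since $Lf$ is bounded and Lipschitz, uniformly over $\mathscr F$,
$$\mathbb Eh(Y(t+\epsilon))-\mathbb Eh(Y(t))\ge\epsilon\,\mathbb EG(Y(t))-N\,\mathbb E\int_t^{t+\epsilon}|o|\,ds-K\epsilon\,r_\epsilon(t),$$
where
$$r_\epsilon(t)=\sqrt\epsilon\,\mathbb E|Y(t)|+\sup_{t\le s\le t+\epsilon}\mathbb E|Y(s)-Y(t)|.$$
Multiply by $e^{-\beta t}/\epsilon$, integrate over $t\ge0$, and let $\epsilon\to0$. ∎

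Consider the family $\mathscr F_0=\{e^{wC}x:x\in\mathbb S\}$, with $g=0$. For this family $h(y)=|y|$, and $G$ can be taken to be a constant $-K_0\le0$. Hence
$$|Y(0)|\le(\beta+K_0)\mu(\mathbb S)+K\varpi.\tag{5.3}$$

We argue by contradiction. Suppose that Proposition 5.1 fails. Then there are $\beta_j\to\infty$ and adjoint processes with $|Y_j(0)|>\beta_j^{\,j}\varpi_j$. Normalize them so that $\mu_j(\mathbb S)=1$.

Call a sequence *negligible* if it is $O(\beta_j^{-q})$ for every $q$. By (5.3), $\varpi_j$ is negligible. Call a nonempty closed cone $\Gamma$ a *carrier* if $\int\operatorname{dist}(y,\Gamma)\,d\mu_j$ is negligible. Then $\mathbb R^n$ is a carrier and $\{0\}$ is not. We shrink carriers by means of the following test functions.

**Definition 5.3.** Let $y_0\in\Gamma\cap\mathbb S$. A smooth orbit $f$ is an *$(M,\gamma)$-peak over $\Gamma$ at $y_0$* if
$$\|f\|_*\le1/\gamma,\qquad\langle y_0,f(0)\rangle\ge1+\gamma,$$
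and, for all $y\in\Gamma\cap\mathbb S$ and $w\in\mathbb R$,
$$\langle y,f(w)\rangle\le2,\qquad\langle y,f(w)\rangle\ge1-\gamma\ \Longrightarrow\ -\langle y,Lf(w)\rangle\ge M.$$

For nonempty closed cones $\Gamma'\subseteq\Gamma$, put
$$\Gamma_\rho=\{y\in\Gamma\cap\mathbb S:\operatorname{dist}(y,\Gamma')\ge\rho\}.$$
We say that $\Gamma$ *reduces to* $\Gamma'$ if there is $p\ge1$ such that, for all small $\rho$, every point of $\Gamma_\rho$ has a $(1/\rho,\rho^p)$-peak over $\Gamma$.

A peak remains a peak when $\gamma$ is decreased.

**Lemma 5.4.** *If $\Gamma$ is a carrier and reduces to $\Gamma'$, then $\Gamma'$ is a carrier.*

*Proof.* Fix $q\ge2$ and put $\rho=\beta_j^{-q}$, $\gamma=\rho^p$, and $r=\gamma^2/4$, with $j$ large. Let $\mathscr F$ consist of $\mathscr F_0$ and one peak for each point of $\Gamma_\rho$. On $\mathbb S$ we have $1\le h\le1/\gamma$. Let $\mathcal N_1$ and $\mathcal N_2$ be the $r$-neighborhoods in $\mathbb S$ of $\Gamma_\rho$ and $\Gamma\cap\mathbb S$, respectively.

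Take $\delta=\gamma/4$, and call $(f,w)$ a *near maximizer* at $y$ if $\langle y,f(w)\rangle>h(y)-\delta$.

- For $y\in\mathcal N_2$, we have $h(y)\le3$. If a near maximizer is a peak, comparison with a nearby point of $\Gamma\cap\mathbb S$ gives $-\langle y,Lf(w)\rangle\ge\rho^{-1}-1$.
- For $y\in\mathcal N_1$, we have $h(y)\ge1+3\gamma/4$. So every near maximizer is a peak.

Thus Lemma 5.2 applies with $G=\rho^{-1}-1$ on $\mathcal N_1$, with $G=-K_0$ on $\mathcal N_2\setminus\mathcal N_1$, and with $G=-K/\gamma$ elsewhere. By Markov's inequality, $\mu_j(\mathbb S\setminus\mathcal N_2)$ is negligible. We obtain $\mu_j(\mathcal N_1)\le K\rho\beta_j$.

On $\mathcal N_2\setminus\mathcal N_1$, the distance to $\Gamma'$ is at most $\rho+r$. Therefore
$$\int\operatorname{dist}(y,\Gamma')\,d\mu_j=O(\beta_j^{1-q}),$$
and $q$ is arbitrary. ∎

## 6. Proofs of the main results

We begin with three lemmas. In them, (5.1) holds, $V=V^\sharp$ is a fixed subspace, and
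$$E=\Phi(V)\cup(\mathcal O\cap V)\subseteq V.$$

**Lemma 6.1.** *There is $p$ such that, for all small $\varepsilon$ and all $x\in V^\perp$, some smooth orbit $e$ satisfies*
$$e(0)=x,\qquad\sup|\Pi_Ve|\le\varepsilon|x|,\qquad\|e\|_*\le\varepsilon^{-p}|x|.$$

*Proof.* Let $\mathcal K=\operatorname{conv}\{\operatorname{Re}x:x\in\mathcal M,\ |\Pi_Vx|\le1\}$. Since the modes span $\mathbb C^n$, the origin is interior to $\mathcal K$. The support function of $\mathcal K$ is finite exactly on $V^\sharp=V$. By separation, the closure of $\mathcal K$ contains $V^\perp$, and hence so does $\mathcal K$.

By Carathéodory's theorem, each $x\in V^\perp$ can be written as
$$x=\operatorname{Re}\sum_{l=0}^nx_l,\qquad(\mathrm i\omega_lI-C)x_l=Du_l,\qquad\sum_l|\Pi_Vx_l|\le\varepsilon.$$
For $x$ in a fixed basis of $V^\perp$, (S1) and (S3) let us choose all these data bounded by a power of $1/\varepsilon$. Take $e=\operatorname{Re}\sum_le^{\mathrm i\omega_lw}x_l$, and extend linearly in $x$. ∎

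**Lemma 6.2.** *Every closed semialgebraic cone $\Gamma$ with $E\subsetneq\Gamma\subseteq V$ reduces to a closed semialgebraic cone $\Gamma'\supseteq E$ with $\dim(\Gamma'\setminus E)<\dim(\Gamma\setminus E)$.*

*Proof.* **Step 1: the part to be removed.** For $y\notin\mathcal O$, let $r(y)$ be the least $l\ge0$ with $D^\top C^ly\ne0$. Apply (S2) on the sphere. We obtain a conic semialgebraic manifold $S\subseteq\Gamma\setminus E$, open in $\Gamma$, whose complement in $\Gamma\setminus E$ has lower dimension, and on which $r$ is locally constant. Its tangent spaces satisfy $y\in\mathcal T_y\subseteq V$.

Call $y\in S$ *solvable* if there are $a\le\frac12$, $b\in\mathbb R$, and $\dot y\in\mathcal T_y$ such that
$$aD^\top y=0\quad\text{and}\quad\text{(3.1) holds with }z=(1-2a)\dot y+by-aC^\top y.\tag{6.1}$$
The solvable points form a semialgebraic cone. Suppose it has interior in $S$. By (S1)–(S2), we can choose $(a,b,\dot y)$ smoothly on an open set where $r$ is constant. The integral curves of the field $\dot y$ are then $V$-arcs, contradicting $S\cap\Phi(V)=\emptyset$. Removing a set of lower dimension, we may assume that no point of $S$ is solvable.

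**Step 2: second-order jets.** Fix $y_0\in S\cap\mathbb S$ and write $\mathcal T=\mathcal T_{y_0}$. We have
$$\Delta:=|D^\top y_0|^2+\operatorname{dist}(Cy_0,\mathcal T)^2>0.$$
This is clear if $r=r(y_0)=0$. If $r\ge1$, then $\mathcal T\subseteq\ker D^\top C^{r-1}$, and this kernel does not contain $Cy_0$. Put $\kappa_0=1+2(1+|C|^2)/\Delta$.

A *jet* is a triple $\jmath=(x,u,\dot u)$, representing $(f(0),g(0),g'(0))$. Associate with it
$$\sigma=Cx+Du,\quad\tau=C\sigma+D\dot u,\quad q=-\langle y_0,\tau\rangle,\quad G=-\langle y_0,Ax+Bu-\tfrac12\tau\rangle.$$
Consider the linear spaces
$$\mathcal J=\{\jmath:x\perp V,\ \sigma\perp y_0\},\qquad\mathcal J_0=\{\jmath:x\perp V,\ \sigma\perp\mathcal T\}\subseteq\mathcal J.$$

We claim that $G\not\equiv0$ on $\mathcal J$, and that $G+\kappa q\not\equiv0$ on $\mathcal J_0$ for every $\kappa>0$. Otherwise there are $\kappa\ge0$, $b\in\mathbb R$, $\dot y\in\mathcal T$, and $v\in V$ such that
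$$G+\kappa q=\langle2\kappa\dot y+by_0,\sigma\rangle-\langle v,x\rangle$$
for all jets. Put $a=\frac12-\kappa$. Comparing the coefficients of $\dot u$, $u$, and $x$ gives (6.1), a contradiction.

It follows that there are $\jmath'\in\mathcal J$ and $\jmath''\in\mathcal J_0$ with
$$G(\jmath')\ge1,\quad q(\jmath')\ge0,\quad G(\jmath'')\ge0,\quad q(\jmath'')\ge\kappa_0|\Pi_{\mathcal T}\sigma(\jmath')|^2.\tag{6.2}$$
Indeed, if $q\equiv0$ on $\mathcal J_0$, take $\jmath'\in\mathcal J_0$ with $G=1$, and $\jmath''=0$. Otherwise the claim provides $\jmath^*\in\mathcal J_0$ with $q=1$ and $G\ge0$. Take an element of $\mathcal J$ with $G=1$, and add a large multiple of $\jmath^*$ to obtain $\jmath'$. Then let $\jmath''$ be a large multiple of $\jmath^*$.

Choose $\jmath',\jmath''$ semialgebraically in $y_0$, and shrink $S$ once more so that they are continuous. Set $\Gamma'=\Gamma\setminus S$. The set $\Gamma_\rho$ is compact and lies in $S$. For $y_0\in\Gamma_\rho$, put $M=2/\rho$ and $\jmath_1=M\jmath'+M^2\jmath''$. Denoting the quantities associated with $\jmath_1$ by the subscript $1$, we get from (6.2)
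$$x_1\perp V,\qquad\sigma_1\perp y_0,\qquad G_1\ge M,\qquad q_1\ge\kappa_0|\Pi_{\mathcal T}\sigma_1|^2.\tag{6.3}$$

By compactness and (S3), there is a fixed power $\Lambda$ of $1/\rho$ that bounds $M$, $|\jmath_1|$, $1/\Delta$, and $1/\operatorname{dist}(y_0,\mathcal O)$ on $\Gamma_\rho$, and for which
$$\operatorname{dist}(y-y_0,\mathcal T)\le\Lambda|y-y_0|^2\qquad(y\in\Gamma\cap\mathbb S).\tag{6.4}$$
Below, $\rho$ is small and $K$ is independent of $\rho$ and $y_0$.

**Step 3: construction of an orbit.** Let $f_0$ solve
$$f_0'=Cf_0-\tanh(w)DD^\top f_0,\qquad f_0(0)=y_0.$$
The norm $|f_0(w)|$ decreases as $w$ moves away from $0$, and $\|f_0\|_*\le K$. Its derivatives $\sigma_0=f_0'(0)$ and $\tau_0=f_0''(0)$ satisfy
$$\sigma_0=Cy_0\perp y_0,\qquad-\langle y_0,\tau_0\rangle=|Cy_0|^2+|D^\top y_0|^2=|\Pi_{\mathcal T}\sigma_0|^2+\Delta.\tag{6.5}$$
Moreover, for small $|w|$,
$$1-|f_0(w)|\ge K^{-1}|w|^{2n}\operatorname{dist}(y_0,\mathcal O)^2.\tag{6.6}$$
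To see this, let $w>0$ and put
$$\epsilon^2=1-|f_0(w)|^2=2\int_0^w\tanh(s)|D^\top f_0|^2ds.$$
Variation of constants gives $|f_0(s)-e^{sC}y_0|\le K\epsilon$ on $[0,w]$. Hence $\int_0^ws|D^\top e^{sC}y_0|^2ds\le K\epsilon^2$. By Taylor expansion to order $n-1$, this integral is at least $K^{-1}w^{2n}\operatorname{dist}(y_0,\mathcal O)^2$. The case $w<0$ is the same.

Let $f_1$ be a smooth orbit with jet $\jmath_1$ and control supported in $[-1,1]$. Since $C$ is skew-symmetric, we can arrange $\|f_1\|_*\le K\Lambda$. Put
$$\delta=\Lambda^{-28n-4},\qquad\gamma=\delta^3,\qquad\bar w=\operatorname{sgn}(w)(|w|-\delta)^+.$$
By Lemma 6.1, there is an orbit $e$ with $e(0)=x_1$ and $|\Pi_Ve|\le\gamma$, whose norm is bounded by a power of $\Lambda$. Define
$$F(w)=f_0(w)+f_1(w)-f_1(\bar w),\qquad\hat f(w)=F(w)+e(\bar w).$$
Then $\hat f$ is an orbit, and it equals $f_0+f_1$ on $[-\delta,\delta]$. Also,
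$$|F-f_0|\le K\Lambda\delta,\qquad|\Pi_V(\hat f-F)|\le\gamma.$$

**Step 4: the orbit gives a peak.** Let $y\in\Gamma\cap\mathbb S$ and $d=|y-y_0|$. Write $\bar w=(1-t)w$ with $t\in[0,1]$. Taylor's formula gives
$$F(w)=y_0+w\sigma+\tfrac12w^2\tau+O(\Lambda|w|^3),\qquad\sigma=\sigma_0+t\sigma_1,\quad\tau=\tau_0+(2t-t^2)\tau_1.$$
Put $\alpha=|\Pi_{\mathcal T}\sigma|\le K\Lambda$. By Young's inequality, (6.3), (6.5), and $t^2\le2t-t^2$,
$$\alpha^2\le|\Pi_{\mathcal T}\sigma_0|^2+\tfrac12\Delta+\kappa_0t^2|\Pi_{\mathcal T}\sigma_1|^2\le-\langle y_0,\tau\rangle-\tfrac12\Delta.$$
Using $\langle y,y_0\rangle=1-d^2/2$, the relation $\sigma\perp y_0$, and (6.4), we obtain
$$1-\langle y,F(w)\rangle\ge\tfrac12(d-\alpha|w|)^2+\tfrac14\Delta w^2-K\Lambda^2(d+|w|)^3.$$
The first two terms on the right add up to at least $K^{-1}\Lambda^{-3}(d^2+w^2)$. We now distinguish three regions.

- If $d\le\Lambda^{-6}$ and $|w|\le\Lambda^{-14}$, the last estimate gives $1-\langle y,F(w)\rangle\ge\Lambda^{-4}(d^2+w^2)$.
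- If $d\ge\Lambda^{-6}$ and $|w|\le\Lambda^{-14}$, then $1-\langle y,F(w)\rangle\ge d^2/2-K\Lambda|w|\ge\Lambda^{-12}/4$.
- If $|w|\ge\Lambda^{-14}$, then (6.6) and monotonicity give $1-\langle y,F(w)\rangle\ge K^{-1}\Lambda^{-28n-2}-K\Lambda\delta\ge\delta$.

Thus $\langle y,F(w)\rangle\le1$ everywhere. Outside the box $\{d\le\delta/2,\ |w|\le\delta/2\}$, it is at most $1-8\gamma$.

Mollify $\hat f$ and its control with a nonnegative kernel. Take the scale to be a power of $1/\Lambda$, at most $\delta/2$, and so small that $\hat f$ changes by at most $\gamma$. Multiply the result by $1+3\gamma$ and call it $f$. This is a smooth orbit whose norm is bounded by a power of $\Lambda$. It satisfies
$$\langle y_0,f(0)\rangle\ge1+\gamma,\qquad\langle y,f(w)\rangle\le2.$$
Outside the box, $\langle y,f(w)\rangle\le(1+3\gamma)(1-6\gamma)<1-\gamma$. Inside the box, $Lf(w)$ is $1+3\gamma$ times an average of $L(f_0+f_1)$ over points of $[-\delta,\delta]$. Hence
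$$-\langle y,Lf(w)\rangle\ge G_1-K-K\Lambda\delta\ge1/\rho.$$
After decreasing $\gamma$ to a higher power of $\rho$, we have the required peak. ∎

**Lemma 6.3.** *The cone $E$ reduces to $\Phi(V)$.*

*Proof.* For $y\in\mathcal O\cap V$, let $\ell_y$ be the restriction of $(x,u)\mapsto\langle y,Ax+Bu\rangle$ to the space
$$\{(x,u):x\perp V,\ Cx+Du=0\}.$$
The kernel of the linear map $y\mapsto\ell_y$ consists exactly of the $V$-rest vectors, so it lies in $\Phi(V)$.

Let $y_0\in E\cap\mathbb S$ have distance at least $\rho$ from $\Phi(V)$. Then $y_0\in\mathcal O\cap V$, and there is $(x,u)$ in the above space, of norm at most $K/\rho$, with $\ell_{y_0}(x,u)=-1$. With $M=2/\rho$ and $\gamma=\rho^8$, take the constant orbit
$$f=(1+\gamma)(y_0+Mx),\qquad g=(1+\gamma)Mu.$$
For $y\in V\cap\mathbb S$, we have $\langle y,f\rangle=(1+\gamma)\langle y,y_0\rangle$. If this is at least $1-\gamma$, then $|y-y_0|\le2\rho^4$, and so $-\langle y,Lf\rangle\ge M-K\ge1/\rho$. Thus $f$ is a peak. ∎

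**Proof of Proposition 5.1.** Suppose that $V=V_l$ is a carrier. Lemma 5.4 and finitely many applications of Lemma 6.2 show that $E$ is a carrier. By Lemma 6.3, so is $V_{l+1}=\Phi(V_l)$. Starting from $V_0=\mathbb R^n$, we conclude that $V^*=\{0\}$ is a carrier, a contradiction. ∎

**Proof of Theorem 3.2.** Clearly (ii) implies (i). Proposition 4.3 gives the last assertion and shows that (i) implies (iii).

Assume (iii). Apply (5.2) with $\beta=\tau^{-2}$ and with $Z=0$ after time $\tau$. There is $\tau_0\in(0,1]$ such that, for $\tau\le\tau_0$,
$$|Y(0)|\le\tau^{-2p}\,\mathbb E\int_0^\tau|o|\,ds+\frac1{2\sqrt n}\,\mathbb E|Y(\tau)|.$$
Let $x\in\mathbb S$. By the Hahn–Banach theorem, there are a progressively measurable $u$ and an $\mathcal F_\tau$-measurable $\xi$, with $|u|\le\tau^{-2p}$ and $|\xi|\le1/(2\sqrt n)$, such that
$$\langle x,Y(0)\rangle=\mathbb E\langle\xi,Y(\tau)\rangle-\mathbb E\int_0^\tau\langle u,o\rangle\,ds$$
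for all these adjoint processes.

Itô's formula gives the same identity with $X(\tau)$ in place of $\xi$. By the solvability of linear backward equations [18], every square-integrable $\mathcal F_\tau$-measurable vector occurs as $Y(\tau)$. Hence $X(\tau)=\xi$. Superposing over an orthonormal basis gives controls, linear in $x$, with
$$|u|\le\sqrt n\,\tau^{-2p}|x|,\qquad|X(\tau)|\le|x|/2\quad\text{a.s.}$$

Use these controls on consecutive intervals of lengths $\tau_l=\tau_0T/(2l^2)$, each time with the current state and the shifted Brownian motion. On the $l$-th interval,
$$|u|\le KT^{-2p}l^{4p}2^{-l}|x|.$$
By continuity, the state vanishes at time $\sum_l\tau_l\le T$. Set $u=0$ afterwards. The bound on $X$ follows from (2.1). ∎

**Proof of Proposition 3.3.** Saturation and the space of rest vectors are first-order definable. It remains to compute the span in Definition 3.1(c) for a given $V$.

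We maintain a subspace $U$ of this span and a closed semialgebraic cone $\Gamma$, with $U\subseteq\Gamma\subseteq V$, that contains all $V$-arcs. Initially, $U$ is the space of rest vectors and $\Gamma=V$.

If $\Gamma\ne U$, let $S$ be the set of points of $\Gamma\setminus U$ near which $\Gamma$ is a $C^1$ manifold of dimension $\dim(\Gamma\setminus U)$ and $D^\top y$ is either identically zero or nowhere zero on $\Gamma$. Let $S_0\subseteq S$ be the set where (6.1) is solvable.

- If $S_0$ has nonempty interior in $S$, a dense subset of this interior lies on $V$-arcs, as in Step 1 above. Add the span of the interior to $U$, and replace $\Gamma$ by $\Gamma\cup U$.
- Otherwise, remove $S\setminus\overline{S_0}$ from $\Gamma$. No arc is lost, because an arc through a point of $S$ is tangent to $S$ and makes that point solvable.

Each round increases $\dim U$ or decreases $\dim(\Gamma\setminus U)$, and neither quantity ever moves the other way. After at most $2n+1$ rounds, $\Gamma=U$ is the desired span. Every round is first-order definable in the coefficients, so (S1) completes the proof. ∎

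**Proof of Theorem 3.5.** Since $R_1>0$, part (a) follows from Theorem 3.2.

For (b), the feasible set is closed and convex, and $\mathbb EJ_0$ is continuous and strongly convex. So $u^*$ exists and is unique. The control $u_{\lambda,\nu}$ minimizes
$$\mathcal L_{\lambda,\nu}(u)=\mathbb E\Big[J_0+\sum_i\lambda_i(J_i-c_i)+\nu|X(T)|^2\Big],$$
with minimum $\varphi(\lambda,\nu)$. We have $\mathcal L_{\lambda,\nu}(u^*)\le\mathcal J^*$, so strong convexity gives the stated estimate.

The minimax theorem on the weak-$*$ compact set $\{0\le\lambda_i\le\nu\}$ gives
$$\sup_{0\le\lambda_i\le\nu}\varphi(\lambda,\nu)=\min_u\mathbb E\Big[J_0+\nu\sum_i(J_i-c_i)^++\nu|X(T)|^2\Big]\le\mathcal J^*.$$
The minimizers on the right are bounded as $\nu\to\infty$. By weak lower semicontinuity, every weak limit point is feasible, and the minima tend to $\mathcal J^*$. ∎

## 7. Examples

The first two examples show the roles of the inequality $a\le\frac12$ and of saturation.

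**Example 7.1.** Let $X_1,X_2,u_1,u_2$ take values in $\mathbb R^r$, let $N\in\mathbb R^{r\times r}$, and consider
$$dX_1=u_1\,ds+u_2\,dW,\qquad dX_2=Nu_2\,ds+X_1\,dW.$$
The pair $(C,D)$ is controllable. There is no nonzero rest vector, and $\{0\}^\sharp=\{0\}$. The second relation in (3.1) reads
$$y_1=0,\qquad N^\top y_2+z_1=0.$$
Hence $\mathcal V_*=\{0\}$ if and only if $N$ is invertible.

On an arc, (3.2) gives $z_1=-ay_2$, so $N^\top y_2=ay_2$. Conversely, an eigenvector $y_2$ of $N^\top$ with eigenvalue $a\le\frac12$ gives a constant $V$-arc for $V=\mathbb R(0,y_2)$. Therefore *the system is null controllable with bounded energy if and only if $N$ has no eigenvalue in $(-\infty,\frac12]$.*

For $r=1$, $N>\frac12$, and $x_1=0$, a bounded control can be written down. Put
$$\omega(s)^2=\frac2{(N-\frac12)(T-s)},\qquad\theta=\int_0^s\omega\,dW,\qquad\varrho=x_2\Big(1-\frac sT\Big)^2.$$
Then $X_2=\varrho\cos\theta$, $X_1=-\omega\varrho\sin\theta$, and $u_2=-\omega^2X_2$ solve the system, with $u_1$ equal to the drift of $X_1$.

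**Example 7.2.** Consider the scalar equations
$$dX_1=u_1\,ds+(X_1+X_2)\,dW,\qquad dX_2=X_1\,ds+u_2\,dW.$$
Here (H1) holds and $\mathcal V_*=\{0\}$. The constant curve $(0,1)$ is an $\mathbb R^2$-arc with $a=b=0$. Modes satisfy $x_2=(\mathrm i\omega-1)x_1$, so $|x_1|\le|x_2|$. Hence the saturation of $\mathbb R(0,1)$ is $\mathbb R^2$, and $V^*=\mathbb R^2$.

Every initial state can be steered to the origin with finite expected energy. No nonzero initial state can be steered there with bounded energy.

The last example shows that (H1) cannot be dropped from a finite algebraic theory.

**Example 7.3.** Let $X_1,X_2,u_1$ be complex, let $u_2$ and $\omega$ be real, and consider
$$\begin{aligned}dX_1&=(u_1-\tfrac12\omega^2X_1)\,ds+\mathrm i\omega X_1\,dW,\\ dX_2&=(\operatorname{Re}X_1+\mathrm iu_2-\tfrac12X_2)\,ds+\mathrm iX_2\,dW.\end{aligned}$$
*Property* (i) *holds if and only if $\omega$ is an odd integer.* In particular, without (H1) the systems with property (i) do not form a semialgebraic set.

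Let $\omega$ be odd. Lemmas 5.2 and 5.4, and the passage from (5.2) to (ii), require only that $C$ be skew-symmetric. Since $D=0$, the line $\Gamma=\ker B^\top=\{0\}\times\mathbb R$ is a carrier. Consider the orbits
$$f(w)=\pm(1+\gamma)(-Me^{\mathrm i\omega w},e^{\mathrm iw}),\qquad g=0,$$
for which $Lf=(0,\operatorname{Re}f_1)$. For $y\in\Gamma\cap\mathbb S$ and small $\gamma$, the inequality $\langle y,f(w)\rangle\ge1-\gamma$ forces $w$ to be close to $\pi\mathbb Z$. There $\cos\omega w$ is close to $\cos w$, so $-\langle y,Lf(w)\rangle\ge M/2$. Hence $\Gamma$ reduces to $\{0\}$, and (ii) follows.

Now let $\omega$ not be an odd integer, and let $u$ be a null control with bounded energy. The process $\tilde X_1=e^{-\mathrm i\omega W}X_1$ has derivative $e^{-\mathrm i\omega W}u_1$, so its paths lie in a fixed compact subset of $C([0,T];\mathbb C)$. Differentiating $e^{-\mathrm iW}X_2$ gives
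$$-\operatorname{Re}x_2=\operatorname{Re}\int_0^T\cos(W)e^{\mathrm i\omega W}\tilde X_1\,ds+\int_0^Tu_2\sin W\,ds\qquad\text{a.s.}$$
With positive probability, $W$ is arbitrarily close in $L^2(0,T)$ to $w_l(s)=\pi\lfloor ls\rfloor$. We have $\sin w_l=0$, and
$$\cos(w_l)e^{\mathrm i\omega w_l}=(-e^{\mathrm i\pi\omega})^{\lfloor ls\rfloor}\to0\quad\text{weakly as }l\to\infty.$$
Hence $\operatorname{Re}x_2=0$, and (i) fails.

## 8. Conclusions

For constant-coefficient systems with one Brownian motion that satisfy (H1), we have characterized when every initial state can be steered to the origin under an almost sure energy budget. The same condition characterizes null controllability with bounded controls. For exactly controllable systems it holds automatically. In general it is stronger than the mean-square condition, because a maximum principle can prevent a pathwise transfer that is possible in mean square.

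We have not treated several Brownian motions, where the state along a fast noise path depends on more than its endpoint. When $V^*\ne\{0\}$, we give only a necessary condition on the individual initial state. The existence of an optimal multiplier in Theorem 3.5 is also left open.

## References

[1] J. Ackermann, T. Kruse, P. Petrov, and A. Popier, Matrix Riccati BSDEs with singular terminal condition and stochastic LQ control with linear terminal constraint, arXiv:2601.03747.

[2] V. Barbu and L. Tubaro, Exact controllability of stochastic differential equations with multiplicative noise, arXiv:1711.01139.

[3] X. Bi, J. Sun, and J. Xiong, Optimal control for controllable stochastic linear systems, *ESAIM Control Optim. Calc. Var.* 26 (2020), no. 98.

[4] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer, 1998.

[5] R. Buckdahn, M. Quincampoix, and G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in *Stochastic Partial Differential Equations and Applications VII*, Chapman & Hall/CRC, 2006, 53–60.

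[6] K. de Leeuw and H. Mirkil, A priori estimates for differential operators in $L_\infty$ norm, *Illinois J. Math.* 8 (1964), 112–124.

[7] D. Goreac, A Kalman-type condition for stochastic approximate controllability, *C. R. Math. Acad. Sci. Paris* 346 (2008), 183–188.

[8] G. Lebeau and L. Robbiano, Contrôle exact de l'équation de la chaleur, *Comm. Partial Differential Equations* 20 (1995), 335–356.

[9] A. E. B. Lim and X. Y. Zhou, Stochastic optimal LQR control with integral quadratic constraints and indefinite control weights, *IEEE Trans. Automat. Control* 44 (1999), 1359–1369.

[10] Q. Lü and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.

[11] S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, *Progr. Natur. Sci.* 4 (1994), 274–284.

[12] M. Sîrbu and G. Tessitore, Null controllability of an infinite dimensional SDE with state- and control-dependent noise, *Systems Control Lett.* 44 (2001), 385–394.

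[13] H. M. Soner and N. Touzi, Dynamic programming for stochastic target problems and geometric flows, *J. Eur. Math. Soc.* 4 (2002), 201–236.

[14] J. Sun, Linear quadratic optimal control problems with fixed terminal states and integral quadratic constraints, arXiv:1705.03656.

[15] S. Tang, General linear quadratic optimal stochastic control problems with random coefficients: linear stochastic Hamilton systems and backward stochastic Riccati equations, *SIAM J. Control Optim.* 42 (2003), 53–75.

[16] Y. Wang, D. Yang, J. Yong, and Z. Yu, Exact controllability of linear stochastic differential equations and related problems, arXiv:1603.07789.

[17] J. C. Willems, Almost invariant subspaces: an approach to high gain feedback design, Part I, *IEEE Trans. Automat. Control* 26 (1981), 235–252.

[18] J. Yong and X. Y. Zhou, *Stochastic Controls: Hamiltonian Systems and HJB Equations*, Springer, 1999.
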